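\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\OSp}{\mathrm{OSp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vev}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sol}{Sol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{\bf Non-perturbative solutions of the supermatrix model\\ with polynomial potential}
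\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the loop equations of the supermatrix model with a polynomial potential of degree $d+1\ge2$.
For $\U(N|M)$, for $\OSp(N|2M)$, and for their deformation to any $\beta>0$, we prove that the solutions form a vector space of dimension $\binom{N+d-1}{N}\binom{M+d-1}{M}$.
If the potential has simple critical points and the coupling is small and of generic phase, a basis consists of Borel sums of the ordinary multi-cut perturbation series and of specified derivatives in the filling fractions, which may now be negative or fractional.
For $\U(N|M)$ we show that every solution is a convergent improper eigenvalue integral, whose contours are selected by the Stokes relation of a $2\times2$ linear system.
The generating functions of these integrals obey the Toda equation, and for $N=M$ they give the Taylor series of the isomonodromic $\tau$-function at trivial Stokes data.
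\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A matrix model can be specified by an integration contour, or by the Schwinger--Dyson (loop) equations for its correlation functions.
For the ordinary model
\begin{equation}
 \cZ_N=\int dX\,e^{-\frac1\hbar\Tr W(X)}\,,\qquad \deg W=d+1\,,
\end{equation}
the two descriptions agree.
Each eigenvalue has $d$ independent contours, and Eynard~\cite{Eynard} proved that the resulting
\begin{equation}
 h_N=\binom{N+d-1}{N}
\end{equation}
integrals form a basis of the solutions to the loop equations.
In this sense all non-perturbative completions of the model are known.

For a supermatrix even the existence of the integral is a problem.
Its eigenvalue form is
\begin{equation}
 \cZ_{N,M}=\int d^Nx\,d^My\;
 \frac{\prod_{i<i'}(x_i-x_{i'})^2\prod_{j<j'}(y_j-y_{j'})^2}{\prod_{i,j}(x_i-y_j)^2}\,
 e^{-\frac1\hbar\sum_iW(x_i)+\frac1\hbar\sum_jW(y_j)}\,.
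 \label{SMM}
\end{equation}
The two exponentials decay in alternating sectors.
The contours of $x$ and $y$ therefore cross in general, and the integrand has a double pole at the crossing.
It has been known since~\cite{AGM,Yost} that perturbation theory reproduces the $\U(N-M)$ model.
Vafa~\cite{Vafa} argued that the two models differ non-perturbatively, because their trace relations differ.
Kimura~\cite{Kimura} derived determinantal formulas and Toda equations for the model with an external source and a general potential.
There the integral is understood formally or in the Fresnel sense, and the continuation to negative matrix sizes is proposed as a further problem.

Integrals of the type (\ref{SMM}) also occur in the resurgence of ordinary matrix models, where the $y_j$ are called anti-eigenvalues~\cite{MSS}.
The corresponding transseries have been organized by means of non-integer filling fractions~\cite{KRSST}, in a form close to the Fourier series for Painlev\'e $\tau$-functions~\cite{GIL}.
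These works leave open how many completions a supermatrix model of given size has, and which integrals represent them.

In this paper we answer the first question for every Dyson index $\beta>0$, and the second for $\U(N|M)$.
By a completion we mean a linear form on the invariant polynomials which satisfies the loop equations.
In Sec.~\ref{sec:loop} we state the main result: for every polynomial $W$ of degree $d+1\ge2$ there are exactly $h_Nh_M$ independent solutions.
The case $M=0$, $\beta=2$ is Eynard's theorem.
His argument uses a basis of products of at most $N$ traces, which is not available for $M>0$.

In Sec.~\ref{sec:chiral} we obtain the upper bound from the classical chiral ring, which can contain nilpotent elements when $\beta$ is rational.
In Sec.~\ref{sec:filling} we obtain the lower bound from the ordinary multi-cut perturbation series, continued in the filling fractions.
The nilpotent elements correspond to derivatives with respect to the filling fractions.
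For $W$ with simple critical points these series are Borel summable in all but finitely many directions, and their sums give a basis of solutions at small $\hbar$.

In Sec.~\ref{sec:integrable} we specialize to $\U(N|M)$.
We show that every solution is an improper integral over rays, which combines the sizes $(N-k|M-k)$, $0\le k\le M$, with coefficients constrained by a Stokes relation.
This identifies the contours on which the formula of~\cite{Kimura} comes from a solution.
It also extends to supermatrices the relation between matrix integrals and isomonodromic $\tau$-functions~\cite{FIK,BEH}.

\section{Supermatrix model and loop equations}\label{sec:loop}

Let us fix integers $N,M\ge0$ and $d\ge1$, a real number $\theta=\beta/2>0$, and a complex potential
\begin{equation}
 W(x)=\sum_{k=1}^{d+1}w_kx^k\,,\qquad w_{d+1}\neq0\,.
\end{equation}
For a polynomial $g$ we put
\begin{equation}
 \Str g=\sum_{i=1}^Ng(x_i)-\frac1\theta\sum_{j=1}^Mg(y_j)\,,\qquad
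 p_k=\Str x^k\,,\qquad p_0=N-\frac M\theta\,.
\end{equation}
With $\Delta$ the Vandermonde determinant, the eigenvalue weight is
\begin{equation}
 \rho=\frac{\Delta(x)^{2\theta}\Delta(y)^{2/\theta}}{R^2}\,e^{-\frac\theta\hbar\Str W}\,,\qquad
 R=\prod_{i=1}^N\prod_{j=1}^M(x_i-y_j)\,.
\end{equation}
The values $\theta=1$ and $\theta=1/2$ correspond to $\U(N|M)$ and $\OSp(N|2M)$.
For general $\theta$ this is the Coulomb gas with two screening charges~\cite{DF}.

Let $\Lambda=\C[p_1,p_2,\dots]$ be the free polynomial ring, graded by $\deg p_k=k$.
The algebra of observables is its image $\Lambda_{N|M}=\Lambda/I_{N|M}$ in $\C[x,y]$.
The ideal $I_{N|M}$ of trace relations was determined by Sergeev and Veselov~\cite{SV}: for every $\theta>0$,
\begin{equation}
 I_{N|M}=\operatorname{span}\{P_\lambda:\ \lambda_{N+1}\ge M+1\}\,,
 \label{hook}
\end{equation}
where $P_\lambda$ is the Jack function with Macdonald's parameter $\alpha=1/\theta$.
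The other properties of Jack functions that we use are in~\cite[Chap.~VI, Secs.~4 and 10]{Macdonald}.

For a polynomial $v$ define the loop operator
\begin{equation}
 L_vf=\frac\hbar{\theta\rho}\Big(\sum_i\partial_{x_i}\big(v(x_i)f\rho\big)+\sum_j\partial_{y_j}\big(v(y_j)f\rho\big)\Big)\,.
 \label{Ldiv}
\end{equation}
Carrying out the derivatives, we find
\begin{equation}
 L_vf=-\Str(vW')\,f+\frac\hbar\theta\,\partial_vf
 +\hbar\Big(\Str\otimes\Str\frac{v(x)-v(x')}{x-x'}+\frac{1-\theta}\theta\Str v'\Big)f\,,
 \label{Lv}
\end{equation}
where $\partial_v$ is the derivation with $\partial_v\Str g=\Str(vg')$.
Thus $L_v$ acts on $\Lambda$, depends on $N,M$ only through $p_0$, and preserves $I_{N|M}$.
We denote by $\Sol_{N|M}$ the space of linear forms $\vev{\,\cdot\,}$ on $\Lambda_{N|M}$ such that
\begin{equation}
 \vev{L_vf}=0\qquad\text{for all }v\in\C[x]\,,\ f\in\Lambda_{N|M}\,.
 \label{loop}
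\end{equation}
We do not normalize $\vev1$.
For $\theta=1$ these are the usual loop equations of the supermatrix integral; see~\cite{DE}.

\begin{theorem}\label{thm:count}
For every $\theta>0$, every polynomial $W$ of degree $d+1\ge2$ and every $\hbar\neq0$,
\begin{equation}
 \dim\Sol_{N|M}=h_Nh_M=\binom{N+d-1}{N}\binom{M+d-1}{M}\,.
\end{equation}
\end{theorem}

The proof will be completed in Sec.~\ref{sec:filling}.
Let us first look at $\U(1|1)$ with $W=x^3/3-ax$ and $\hbar=1$.
The lowest trace relation is $p_1^4+3p_2^2-4p_1p_3=0$, and (\ref{loop}) gives $\vev{p_2^2}=2\vev{p_1}$ and $\vev{p_1p_3}=a\vev{p_1^2}+\vev{p_1}$.
When $\partial_a$ inserts $p_1$, the partition function $\cZ=\vev1$ therefore obeys
\begin{equation}
 \cZ''''-4a\cZ''+2\cZ'=0\,.
\end{equation}
The constant solution is the $\U(0)$ model.
For the other three, $\cZ''$ is a product of two Airy functions.

\subsection*{Independence of the potential}

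At $\hbar=0$ the loop equations define the classical chiral ring
\begin{equation}
 J(W)=\Lambda_{N|M}\big/\big(\Str(vW'):\ v\in\C[x]\big)\,.
\end{equation}

\begin{lemma}\label{lem:rank}
The number $r=\dim\Sol_{N|M}$ is the same for all $W$ of degree $d+1$ and all $\hbar\ne0$.
Moreover $r\le\dim J(W)<\infty$ for every such $W$.
\end{lemma}

\begin{proof}
The Jack function of the rectangle with $N+1$ rows and $M+1$ columns lies in $I_{N|M}$.
It has degree $K=(N+1)(M+1)$, and its coefficient of $p_1^K$ is nonzero.
The substitution $p_k\mapsto p_{jk}$ raises all eigenvalues to the power $j$, so it preserves $I_{N|M}$.
Hence $p_j^K\in I_{N|M}+(p_{2j},p_{3j},\dots)$.
By descending induction, $p_{d-1},\dots,p_1$ are nilpotent in $\Lambda_{N|M}/(p_d,p_{d+1},\dots)$, and this quotient is finite dimensional.

Now regard the couplings as variables, and put
\begin{equation}
 \cB=\C[w_1,\dots,w_d,w_{d+1}^{\pm1},\hbar]\,,\qquad
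 \cM=(\cB\otimes\Lambda_{N|M})\Big/\sum_vL_v(\cB\otimes\Lambda_{N|M})\,.
\end{equation}
For homogeneous $f$, we have $L_{x^j}f=-(d+1)w_{d+1}p_{d+j}f$ plus terms of lower degree.
Induction on the degree shows that $\cM$ is a finitely generated $\cB$-module.
Its fiber at $(W,\hbar)$ is dual to $\Sol_{N|M}$ if $\hbar\neq0$, and equals $J(W)$ if $\hbar=0$.

By (\ref{Lv}), the commuting operators
\begin{equation}
 \nabla_{w_k}=\partial_{w_k}-\frac\theta\hbar\,p_k\,,\qquad
 \nabla_\hbar=\partial_\hbar+\frac\theta{\hbar^2}\Str W
 \label{connection}
\end{equation}
commute with every $L_v/\hbar$.
They define a flat connection on $\cM$ over $\hbar\neq0$.
A coherent module with a flat connection on a smooth complex variety is locally free~\cite[Theorem 1.4.10]{HTT}, so the fiber dimension is constant there.
At $\hbar=0$ it can only increase, by upper semicontinuity.
\end{proof}

\section{Chiral ring}\label{sec:chiral}

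In this section and the next we assume that $W'$ has distinct zeros $c_1,\dots,c_d$.
A linear form $\Str$ on $\C[x]$ vanishes on the multiples of $W'$ exactly when
\begin{equation}
 \Str g=\sum_{j=1}^d\nu_j\,g(c_j)\,.
 \label{fractions}
\end{equation}
Thus $J(W)$ is a quotient of the polynomial ring $\C[H]$ of the hyperplane of filling fractions
\begin{equation}
 H=\{\nu\in\C^d:\ \nu_1+\dots+\nu_d=p_0\}\,.
\end{equation}
Placing $n_j$ eigenvalues $x$ and $m_j$ eigenvalues $y$ at $c_j$, we obtain the set of vacua
\begin{equation}
 X=\{\bm n-\bm m/\theta:\ \bm n,\bm m\in\Z_{\ge0}^d\,,\ |\bm n|=N\,,\ |\bm m|=M\}\subset H\,.
\end{equation}
Here $|\cdot|$ denotes the sum of the entries.

For irrational $\theta$ a vacuum $\nu$ determines $(\bm n,\bm m)$, and we set $k(\nu)=0$.
Suppose instead that $\theta=M_0/N_0$ in lowest terms.
Then a cluster of size $(N_0|M_0)$ is neutral.
Let $(n_j^0,m_j^0)$ be the smallest solution of $\nu_j=n_j-m_j/\theta$ in nonnegative integers.
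The pairs which give $\nu$ are
\begin{equation}
 (\bm n^0+N_0\alpha,\ \bm m^0+M_0\alpha)\,,\qquad \alpha\in\Z_{\ge0}^d\,,\quad
 |\alpha|=k(\nu):=\frac{N-|\bm n^0|}{N_0}\,.
 \label{clusters}
\end{equation}
For $\U(N|M)$ this reads $k(\nu)=N-\sum_j\max(\nu_j,0)$.

In both cases the number of pairs is $\binom{k(\nu)+d-1}{d-1}$.
This is also the dimension of the space of $k(\nu)$-jets in $d-1$ variables.
Writing $\fm_\nu$ for the maximal ideal of $\nu$, we thus have
\begin{equation}
 J_0:=\prod_{\nu\in X}\C[H]/\fm_\nu^{k(\nu)+1}\,,\qquad \dim J_0=h_Nh_M\,.
\end{equation}

\begin{theorem}\label{thm:chiral}
If $W$ has simple critical points, then $J(W)=J_0$ as quotients of $\C[H]$.
\end{theorem}

Here we prove that $J(W)$ is a quotient of $J_0$.
Equality will follow from (\ref{sandwich}).

Since $J(W)$ is finite dimensional, it is a product of local rings $J_{\nu^0}$ at points $\nu^0\in H$.
A holomorphic function near $\nu^0$ has a class in $J_{\nu^0}$, which depends on a finite jet.
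In particular, a locally uniform limit of functions with zero class has zero class.

\begin{lemma}\label{lem:gamma}
For every $\bm r\in\Z_{\ge0}^d$ with $|\bm r|=N+1$, the function
\begin{equation}
 G_{\bm r}(\nu)=\prod_{j=1}^d\prod_{l=0}^{r_j-1}\frac1{\Gamma(\theta(\nu_j-l))}
\end{equation}
has zero class in every $J_{\nu^0}$.
\end{lemma}

\begin{proof}
For any polynomial $\phi$, the substitution $\Str g\mapsto\Str(g\circ\phi)$ preserves $I_{N|M}$.
By Lagrange interpolation, the image of $I_{N|M}$ in $\C[H]$ is therefore independent of the distinct points $c_j$.
We choose $c_j=\ii j$.

We first write the trace relations as integrals, in the manner of~\cite{MY}.
Take $N+1$ variables $z_i$ on a large circle centered at $0$.
Under (\ref{fractions}) the Cauchy identity becomes
\begin{equation}
 \prod_{i,j}(1-c_j/z_i)^{-\theta\nu_j}=\sum_\lambda Q_\lambda\,P_\lambda(z_1^{-1},\dots,z_{N+1}^{-1})\,,
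\end{equation}
where $Q_\lambda\in\Lambda$ is a multiple of $P_\lambda$.
Integrate this against $|\Delta(z)|^{2\theta}g(z)\prod_iz_i^{M+1}dz_i/z_i$, with $g$ a symmetric polynomial.
Jack polynomials are orthogonal on the torus, and multiplication by $\prod_iz_i$ adds a full column to $\lambda$.
Hence only finitely many $Q_\lambda$ survive, all with $\lambda_{N+1}\ge M+1$.

On the circle, $|\Delta(z)|^{2\theta}$ is a constant times a branch of $\Delta(z)^{2\theta}\prod_iz_i^{-\theta N}$.
Since $M-\theta N=-\theta\sum_j\nu_j$ on $H$, all powers of $z_i$ cancel.
We conclude from (\ref{hook}) that
\begin{equation}
 F_g(\nu)=\int g(z)\,\Delta(z)^{2\theta}\prod_{i=1}^{N+1}\prod_{j=1}^d(z_i-c_j)^{-\theta\nu_j}\,d^{N+1}z
 \label{Fg}
\end{equation}
has zero class.
By approximation the same holds for $g=e^{t\sum_iz_i}g_0$, where $t>2$ and $g_0$ is a symmetric polynomial.

The integrand is single valued on the configurations of distinct points on the circle, and it vanishes when two points collide.
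By Stokes' theorem we may therefore move the circle by any isotopy in $\C\setminus\{c_j\}$.
We deform it to $d$ Hankel loops, at distance $1/t$ around the half-lines $c_j-\R_{\ge0}$, joined far to the left.
The factor $e^{t\sum_iz_i}$ allows us to send the joining parts to infinity.
Thus $F_g=\sum_{\bm r}F_{g,\bm r}$, where $r_j$ ordered variables lie on the $j$-th loop.

On this loop substitute $z=c_j+u/t$.
Let $c^{\bm r}$ be the point with $r_j$ coordinates equal to $c_j$, and put $\kappa_{\bm r}(\nu)=\sum_jr_j(1+\theta(r_j-1)-\theta\nu_j)$.
Dominated convergence gives, locally uniformly in $\nu$,
\begin{equation}
 \lim_{t\to\infty}t^{\kappa_{\bm r}(\nu)}e^{-t\sum_jr_jc_j}F_{g,\bm r}(\nu)
 =g_0(c^{\bm r})\,U_{\bm r}(\nu)\prod_j\cH_{r_j}(\theta\nu_j)\,.
 \label{limit}
\end{equation}
The factor $U_{\bm r}$ collects branch factors and powers of $c_j-c_l$, and has no zeros.
The remaining factor is the integral over ordered points of a fixed Hankel loop,
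\begin{equation}
 \cH_r(\sigma)=\int\prod_{i<l}(u_l-u_i)^{2\theta}\prod_{i=1}^ru_i^{-\sigma}e^{u_i}du_i\,.
\end{equation}

For $\operatorname{Re}\sigma<1$ we collapse the loop onto the negative axis.
Consider the point which has $l$ points of smaller modulus.
On the lower side it precedes all of them, and contributes the phase $e^{\ii\pi\sigma}$.
On the upper side it follows all of them, and contributes $-e^{-\ii\pi\sigma+2\pi\ii\theta l}$.
The sum is $2\ii e^{\ii\pi\theta l}\sin\pi(\sigma-\theta l)$.
What remains is the Laguerre--Selberg integral~\cite[Chap.~17]{Mehta},
\begin{equation}
 \int_{\R_{>0}^r}|\Delta(\xi)|^{2\theta}\prod_i\xi_i^{-\sigma}e^{-\xi_i}d\xi_i
 =\prod_{l=0}^{r-1}\frac{\Gamma(1-\sigma+\theta l)\,\Gamma(1+\theta(l+1))}{\Gamma(1+\theta)}\,.
\end{equation}
By the reflection formula, $\cH_r(\sigma)$ is a nonzero constant times $\prod_{l=0}^{r-1}1/\Gamma(\sigma-\theta l)$.
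Both sides are entire, so this holds for all $\sigma$.

Finally, fix $\bm r$.
Symmetric polynomials separate the points $c^{\bm r'}$, so we can choose $g_0$ equal to $1$ at $c^{\bm r}$ and vanishing to arbitrarily high order at the others.
Since $|e^{tc_j}|=1$, the terms $F_{g,\bm r'}$ with $\bm r'\ne\bm r$ are then negligible near $\nu^0$, and (\ref{limit}) holds with $F_g$ on the left.
Hence $U_{\bm r}G_{\bm r}$ has zero class.
\end{proof}

Let us now suppose $J_{\nu^0}\neq0$, and put $\epsilon_j=\nu_j-\nu_j^0$.
The factor $1/\Gamma(\theta(\nu_j-l))$ is a unit times $\epsilon_j$ if $\theta(l-\nu_j^0)\in\Z_{\ge0}$, and a unit otherwise.
Let $n_j^0$ be the least $l\ge0$ for which it vanishes, or $\infty$ if there is none.
No $G_{\bm r}$ can be a unit, so $|\bm n^0|\le N$.
With $m_j^0=\theta(n_j^0-\nu_j^0)$, the equation of $H$ becomes
\begin{equation}
 \theta\,(N-|\bm n^0|)=M-|\bm m^0|\,.
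\end{equation}

For irrational $\theta$ both sides vanish, so $\nu^0\in X$.
Taking $\bm r$ to be $\bm n^0$ with its $j$-th entry raised by one, we see that $\epsilon_j$ has zero class.

For $\theta=M_0/N_0$ we get $N-|\bm n^0|=kN_0$ and $M-|\bm m^0|=kM_0$ with an integer $k\ge0$.
Thus $\nu^0\in X$ and $k=k(\nu^0)$.
The vanishing factors are those with $l\in n_j^0+N_0\Z_{\ge0}$.
If $|\alpha|=k+1$, then $|\bm n^0+N_0\alpha|\ge N+1$, and we can choose $\bm r\le\bm n^0+N_0\alpha$.
For this choice $G_{\bm r}$ divides $\prod_j\epsilon_j^{\alpha_j}$.

In both cases $\fm_{\nu^0}^{k(\nu^0)+1}$ vanishes in $J_{\nu^0}$.
Therefore $J(W)$ is a quotient of $J_0$.

\section{Filling fractions and analytic continuation}\label{sec:filling}

We now construct $h_Nh_M$ formal solutions from the ordinary $\beta$-ensemble.

Let us start with the Gaussian potential $wx^2/2$, and let $p_0=\nu$ be any complex number.
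The loop equations on $\Lambda$ determine all moments recursively from $\vev1=1$.
The moment of a monomial of degree $e$ is $(\hbar/w)^{e/2}$ times a polynomial in $\nu$ and $1/\theta$, and vanishes for odd $e$.
The recursion is consistent for positive integer $\nu$, where the ordinary integral solves it, and hence for all $\nu$.
We call this solution $\cG_\nu$.

\begin{lemma}\label{lem:gauss}
If $\nu=n-m/\theta$ with $n,m\in\Z_{\ge0}$, then $\cG_\nu$ vanishes on $I_{n|m}$.
\end{lemma}

\begin{proof}
For $f$ homogeneous of degree $e$, we have
\begin{equation}
 \sum_{k\ge1}k\,L_{x^{k-1}}\frac{\partial f}{\partial p_k}=-we\,f+\hbar\,\mathcal Df\,,
\end{equation}
where $\mathcal D$ lowers the degree by two.
By (\ref{Ldiv}), the image of the left side in $\Lambda_{n|m}$ is $\hbar/\theta\rho$ times the divergence of the vector field $\rho\,(\partial_{x_i}f,\,-\theta\,\partial_{y_j}f)$.
It depends only on the image of $f$, so $\mathcal D$ preserves $I_{n|m}$.
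This ideal is graded and contains no nonzero constant.
The claim follows by induction from $we\,\cG_\nu(f)=\hbar\,\cG_\nu(\mathcal Df)$.
\end{proof}

Next take one copy of $\Lambda$ for each critical point, with trace $\Str_j$ and $\Str_j1=\nu_j$.
We equip it with the Gaussian form $\cG_{\nu_j}$ for $w=W''(c_j)$, and map $\Lambda$ to the tensor product by $\Str g=\sum_j\Str_jg(c_j+\xi)$.
Define
\begin{align}
 \Phi_f(\nu,\hbar)&=(\cG_{\nu_1}\otimes\dots\otimes\cG_{\nu_d})(f\,e^{V})\,,\\
 V&=-\frac\theta\hbar\sum_j\sum_{k\ge3}\frac{W^{(k)}(c_j)}{k!}\Str_j\xi^k
 +\theta\sum_{j\ne l}\Str_j\otimes\Str_l\log\Big(1+\frac{\xi-\xi'}{c_j-c_l}\Big)\,.
\end{align}
Since $\xi$ counts as $\hbar^{1/2}$, the series $\Phi_f$ lies in $\C[\nu,\theta^{\pm1}][[\hbar]]$.
Its constant term is the value of $f$ under (\ref{fractions}).
We also put $W_\nu=\sum_j\nu_jW(c_j)$ and
\begin{equation}
 \cE(\nu,\hbar)=e^{-\theta W_\nu/\hbar}\;\hbar^{\frac12\sum_j(\theta\nu_j^2+(1-\theta)\nu_j)}\,.
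\end{equation}

For $\nu\in\Z_{\ge0}^d$, the product $\cE\Phi_f$ is the usual multi-cut perturbation series.
Up to a constant, it is the Laplace expansion of the ordinary integral with $\nu_j$ eigenvalues on a short descent segment through $c_j$.
The endpoints contribute exponentially small terms, so integration by parts and differentiation give
\begin{equation}
 \Phi_{L_vf}=0\,,\qquad \partial_\hbar(\cE\Phi_f)=\cE\,\Phi_{\nabla_\hbar f}\,,
 \label{formal}
\end{equation}
with $p_0=\sum_j\nu_j$.
After division by $\cE$ these are polynomial identities in $\nu$ at each order in $\hbar$.
They therefore hold for all $\nu\in\C^d$.

\begin{lemma}\label{lem:jets}
Let $f\in I_{N|M}$ and $\nu\in X$.
Then all derivatives of $\Phi_f$ along $H$ of order at most $k(\nu)$ vanish at $\nu$.
\end{lemma}

\begin{proof}
At $\nu=\bm n-\bm m/\theta$, Lemma~\ref{lem:gauss} shows that the product of Gaussian forms factors through $\bigotimes_j\Lambda_{n_j|m_j}$.
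The image of $f$ in this algebra is zero, so $\Phi_f(\nu,\hbar)=0$.
This settles the irrational case.

For $\theta=M_0/N_0$ we vary the Dyson index.
By (\ref{hook}) we may take $f=P_\lambda$ with $\lambda_{N+1}\ge M+1$.
As a function of the parameter $\theta'>0$, this element is analytic and remains a trace relation.
Let $F(\nu',\theta')$ be a coefficient of the corresponding series $\Phi_{P_\lambda}$.
By the first paragraph and (\ref{clusters}),
\begin{equation}
 F\big(\bm n^0-\bm m^0/\theta'+\delta\alpha,\ \theta'\big)=0\,,\qquad
 \delta=N_0-M_0/\theta'\,,\quad \alpha\in\Z_{\ge0}^d\,,\quad|\alpha|=k(\nu)\,.
\end{equation}
These points form a simplex grid of mesh $\delta$, parallel to $H$.
Starting from the vertex $\alpha=(0,\dots,0,k(\nu))$, every finite difference of order $l\le k(\nu)$ along the $d-1$ edges uses only points of the grid, and so vanishes.
Dividing by $\delta^l$ and letting $\theta'\to\theta$, we obtain the claim.
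\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:count} and~\ref{thm:chiral}]
Let $\cM_W$ be the $\C[\hbar]$-module obtained from $\cM$ by fixing $W$.
It is finitely generated of rank $r$.
By (\ref{formal}) and Lemma~\ref{lem:jets}, taking the jets of $\Phi_f$ defines a linear map
\begin{equation}
 \Phi:\ \cM_W\otimes_{\C[\hbar]}\C[[\hbar]]\longrightarrow J_0[[\hbar]]\,.
\end{equation}
It is surjective modulo $\hbar$, hence surjective.
Together with Lemma~\ref{lem:rank} and Sec.~\ref{sec:chiral}, this gives
\begin{equation}
 h_Nh_M=\dim J_0\le r\le\dim J(W)\le\dim J_0\,.
 \label{sandwich}
\end{equation}
All terms are equal.
By Lemma~\ref{lem:rank} the value of $r$ is the same for potentials with multiple critical points.
\end{proof}

\subsection*{Borel summation}

The formal solutions can be turned into actual ones.
Let $\partial^\gamma$ denote the partial derivatives in the coordinates $\nu_1,\dots,\nu_{d-1}$ of $H$.

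\begin{theorem}\label{thm:borel}
Let $W$ have simple critical points.
Choose a direction of $\hbar$ in which no nonzero number $(W_\nu-W_{\nu'})/\hbar$, with $\nu,\nu'\in X$, is real.
Then the series
\begin{equation}
 \partial^\gamma\Phi_f(\nu,\hbar)\,,\qquad \nu\in X\,,\quad|\gamma|\le k(\nu)\,,
\end{equation}
are Borel summable in this direction for every $f$.
For small $\hbar$ in this direction their sums, regarded as linear forms in $f$, are a basis of $\Sol_{N|M}$.
\end{theorem}

\begin{proof}
By (\ref{sandwich}) all fibers of $\cM_W$ have the same dimension.
Hence $\cM_W$ is free over $\C[\hbar]$, and in a basis the map $\Phi$ is a matrix $\hat\Phi\in\mathrm{GL}_r(\C[[\hbar]])$.
The connection $\nabla_\hbar$ gives a linear differential system with Laurent polynomial coefficients.
By (\ref{formal}) it has the formal fundamental matrix $\hat\Phi\,\cE$, where $\cE$ acts on $J_0$ by multiplication.

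We can write $\cE=e^{\cN/\hbar}\hbar^Le^{Q/\hbar}$ with commuting constant matrices.
Here $\cN$ is nilpotent, and $Q$ is diagonal with entries $-\theta W_\nu$.
Consider any meromorphic system with a formal fundamental matrix $\hat F\hbar^Le^{Q/\hbar}$ of this kind, where $\hat F\in\mathrm{GL}_r(\C((\hbar)))$.
The single-level case of the summability theorem~\cite{BBRS} states that $\hat F$ is Borel summable in every direction in which no nonzero $(Q_{ii}-Q_{jj})/\hbar$ is real.

We apply this to $\hat F=\hat\Phi e^{\cN/\hbar}$.
Since $e^{-\cN/\hbar}$ is a Laurent polynomial, $\hat\Phi$ is summable, and its sum is invertible for small $\hbar$.
In $\cM_W$ every $f$ is a $\C[\hbar]$-linear combination of the basis elements, which proves both claims.
\end{proof}

For $\U(N|M)$ this gives a precise form to the continuation to negative sizes.
An isolated anti-eigenvalue lowers a filling fraction by one.
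Each neutral pair allows one more derivative with respect to the filling fractions, and these derivatives produce powers of $\log\hbar$ when they act on $\cE$.

\section{Eigenvalue integrals and integrable equations}\label{sec:integrable}

In this section $\theta=1$ and $W$ is again arbitrary of degree $d+1$.
We set $\hbar=1$ by rescaling $W$.
We assume $n=N-M\ge0$, since the opposite case follows by exchanging $x$ with $y$ and $W$ with $-W$.

Let $\ell_j=e^{\ii\varphi_j}\R_{\ge0}$, $j=1,\dots,2d+2$, be the rays on which $w_{d+1}x^{d+1}$ is real.
We orient them outward and number them counterclockwise, so that this term is positive for odd $j$.
Let $\ell_j^\varepsilon$ be the part of $\ell_j$ beyond $z_j=\varepsilon e^{\ii\varphi_j}$.

For $\alpha\in\Z_{\ge0}^{2d+2}$ we place $\alpha_j$ eigenvalues on $\ell_j^\varepsilon$, of type $x$ for odd $j$ and of type $y$ for even $j$.
Denote their total numbers by $(N_\alpha|M_\alpha)$.
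For $f\in\Lambda$ the integral
\begin{equation}
 \cZ_\alpha^\varepsilon(f)=\frac1{\prod_j\alpha_j!}\int f\,\frac{\Delta(x)^2\Delta(y)^2}{R^2}\,e^{-\Str W}
 \prod_{i=1}^{N_\alpha}\frac{dx_i}{2\pi\ii}\prod_{j=1}^{M_\alpha}\frac{dy_j}{2\pi\ii}
\end{equation}
converges absolutely.
In general it diverges as $\varepsilon\to0$, and it violates the loop equations.

To find the right combinations, we introduce the matrices
\begin{equation}
 S_j=\begin{pmatrix}1&s_j\\0&1\end{pmatrix}\quad(j\text{ odd})\,,\qquad
 S_j=\begin{pmatrix}1&0\\s_j&1\end{pmatrix}\quad(j\text{ even})\,.
\end{equation}
Let $\cA$ be the quotient of $\C[[s_1,\dots,s_{2d+2}]]$ by the Stokes relation
\begin{equation}
 S_1S_2\cdots S_{2d+2}=1\,,
 \label{stokes}
\end{equation}
and let $\fm$ be its maximal ideal.
The relation is homogeneous if $s_j$ has charge $+1$ for odd $j$ and $-1$ for even $j$.
We denote by $\cA_{N|M}$ the part of $\cA/\fm^{N+M+1}$ of charge $n$.
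It is spanned by the monomials $s^\alpha$ of sizes $(N-k|M-k)$, $0\le k\le M$.

\begin{theorem}\label{thm:integral}
For every $f\in\Lambda$ the limit
\begin{equation}
 \tau_n(f)=\lim_{\varepsilon\to0}\sum_{N_\alpha-M_\alpha=n}s^\alpha\,\cZ_\alpha^\varepsilon(f)
 \label{tau}
\end{equation}
exists in $\cA/\fm^K$ for every $K$.
The formula
\begin{equation}
 \vev f_\chi=\chi(\tau_n(f))=\lim_{\varepsilon\to0}\sum_\alpha\chi(s^\alpha)\,\cZ_\alpha^\varepsilon(f)
\end{equation}
defines an isomorphism $\chi\mapsto\vev{\,\cdot\,}_\chi$ from the dual of $\cA_{N|M}$ onto $\Sol_{N|M}$.
\end{theorem}

The last sum is finite, and its coefficients do not depend on $\varepsilon$ or $f$.
We prove the theorem in the next two subsections.

\subsection*{Characteristic polynomials and convergence}

Fix $K$.
To generate the observables we replace $W$ by $W+\sum_{k\le K}u_kx^k$, and work over the finite dimensional local algebra $(\cA/\fm^K)\otimes\C[u]/(u)^K$.
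This amounts to taking $f=\exp(-\sum_ku_kp_k)$.

We also need an invertible partition function.
Choose a small circle with center $x_0$, disjoint from the rays and from the closed unit disc.
We allow any number of eigenvalues $x$ on it, with the additional weight $t(x-x_0)^{-n}$.
Let $[F]_m$ be the sum in (\ref{tau}) before the limit, with this extra contour, with charge $m$, and with a function $F$ inserted.
It is a polynomial in $t$ whose degree is bounded independently of $\varepsilon$.

Put $\tau=[1]_n$.
At $s=u=0$ it is the Hankel determinant of the residues of $t(x-x_0)^{i+j-n}e^{-W}$, $0\le i,j<n$.
This equals $\pm(te^{-W(x_0)})^n$, so $\tau$ is invertible for $t\ne0$.
We fix such a $t$ for the moment.

Write $O^*(\eta)$ for a quantity bounded by $\eta$ times a power of $|\log\varepsilon|$.
On our contours $|x-y|\ge\mathrm{const}\,|xy|^{1/2}$.
The ratio $\Delta(x)\Delta(y)/R$ is a generalized Cauchy determinant~\cite{BF}, and each term of its expansion contains each variable in at most one factor $1/(x_i-y_j)$.
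Its square is thus bounded by a polynomial in the moduli divided by $\prod_i|x_i|\prod_j|y_j|$.
It follows that
\begin{equation}
 [F]_m=O^*(1)\quad\text{for polynomially bounded }F\,,\qquad \tau^{-1}=O^*(1)\,.
 \label{apriori}
\end{equation}

We now adapt the Riemann--Hilbert matrix of~\cite{FIK} to the superdeterminant $D(z)=\prod_i(z-x_i)/\prod_j(z-y_j)$:
\begin{equation}
 Y(z)=\frac1\tau\begin{pmatrix}[D(z)]_n&-[D(z)^{-1}]_{n+1}\\ -[D(z)]_{n-1}&[D(z)^{-1}]_n\end{pmatrix}\,,\qquad
 \Psi=Ye^{-W\sigma_3/2}\,,
\end{equation}
where $\sigma_3=\operatorname{diag}(1,-1)$.
An extra eigenvalue $x$ multiplies the weight by $e^{-W(x)}D(x)^2$, and an extra $y$ multiplies it by $e^{W(y)}D(y)^{-2}$.
The partial fraction expansion of $D(z)^{\pm1}$ and Plemelj's formula then give
\begin{equation}
 \Psi_+=\Psi_-S_j\quad\text{on }\ell_j^\varepsilon\,,
\end{equation}
where $+$ is the left side.
There is also a unipotent jump on the auxiliary circle, and $Y$ grows at most logarithmically at $z_j$.

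The weights are analytic, so we may bend the rays away from $z$.
This shows that $Yz^{-n\sigma_3}=1+O(1/z)$ uniformly at infinity, and that $\Psi=O^*(1)$ on $|z|=1$.
Liouville's theorem gives $\det Y=1$.
Near an endpoint we have
\begin{equation}
 \Psi(z)=G_j(z)(z-z_j)^{-\cN_j}\,,\qquad \cN_j=\frac{S_j-1}{2\pi\ii}\,,
 \label{local}
\end{equation}
with $G_j$ holomorphic and invertible.

For $z'$ off the contours we also have
\begin{equation}
 \begin{pmatrix}
 [D(z)/D(z')]_n&(z-z')\,[D(z)^{-1}D(z')^{-1}]_{n+1}\\
 (z-z')\,[D(z)D(z')]_{n-1}&[D(z')/D(z)]_n
 \end{pmatrix}=\tau\,Y(z')^{-1}Y(z)\,.
 \label{ratio}
\end{equation}
Indeed, by the same computation the left side has the jumps of $Y(z)$.
Its product with $Y(z)^{-1}$ is therefore entire and bounded, and the constant is found at $z=z'$.

The value of the integrand at the endpoint $z_j$, integrated over the other eigenvalues, is
\begin{equation}
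 B_j=\frac{s_j}{2\pi\ii}\,e^{\mp W(z_j)}\,[D(z_j)^{\pm2}]_{n\mp1}\,,
\end{equation}
with the upper signs for odd $j$.
Differentiating (\ref{ratio}) at $z=z'$, we find $B_j=\tau\Tr(\cN_j\Psi^{-1}\Psi')(z_j)$.
The matrix $A=\Psi'\Psi^{-1}$ is meromorphic in the unit disc.
By (\ref{local}), the residue of $\frac12\Tr A^2$ at $z_j$ is $-\Tr(\cN_jG_j^{-1}G_j')(z_j)=-B_j/\tau$.
Hence, for any polynomial $v$,
\begin{equation}
 \sum_jv(z_j)B_j=-\frac\tau{4\pi\ii}\oint_{|z|=1/2}v(z)\Tr A(z)^2\,dz\,.
 \label{boundary}
\end{equation}

This is where the Stokes relation enters.
By (\ref{stokes}), the function $C(\zeta)$ equal to $S_1\cdots S_j$ between $\ell_j$ and $\ell_{j+1}$ has the jump $S_j$ on every ray.
Let $\tilde P$ be holomorphic off the unit circle, with $\tilde P(\infty)=1$ and $\tilde P_{\rm in}=\tilde P_{\rm out}C$.
It exists because the entries of $C-1$ lie in a nilpotent ideal, so the Neumann series of Cauchy projections terminates.
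These projections are bounded on $L^p$ for $1<p<\infty$.
Thus $\tilde P$ belongs to all these Hardy classes, and $\det\tilde P=1$.

Put $P=\tilde P$ inside the circle and $P=\tilde PC$ outside.
Then
\begin{equation}
 E(z)=\Psi(z)\,P(z/\varepsilon)^{-1}
\end{equation}
has no jumps in the unit disc.
It is square integrable near each $z_j$, hence holomorphic there.
On $|z|=1$ we have $E=O^*(1)$, and $\det E=1$.
So $E$, $E'$ and $E^{-1}$ are $O^*(1)$ for $|z|\le1/2$.
Since $\tilde P'(\zeta)=O(\zeta^{-2})$ at infinity,
\begin{equation}
 A=E'E^{-1}+O^*(\varepsilon)\qquad\text{on }|z|=1/2\,.
 \label{Aest}
\end{equation}
The first term is holomorphic in the disc, and (\ref{boundary}) yields
\begin{equation}
 \sum_jv(z_j)B_j=O^*(\varepsilon)\,.
 \label{key}
\end{equation}

The left side is a polynomial in $t$ of bounded degree.
By interpolation from finitely many nonzero values, (\ref{key}) also holds at $t=0$, where the auxiliary circle is absent.
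At $t=0$, differentiation in $\varepsilon$ and integration by parts give
\begin{equation}
 \varepsilon\partial_\varepsilon\sum_\alpha s^\alpha\cZ_\alpha^\varepsilon(f)=-\sum_jz_jB_j\,,\qquad
 \sum_\alpha s^\alpha\cZ_\alpha^\varepsilon(L_vf)=-\sum_jv(z_j)B_j\,,
\end{equation}
for $f=\exp(-\sum_ku_kp_k)$.
We expand in $u$ and recall that $K$ is arbitrary.
The first identity proves that the limit (\ref{tau}) exists, and the second proves $\tau_n(L_vf)=0$.

Finally, an element of $I_{N|M}$ vanishes on configurations of size $(N-k|M-k)$, because adding a coincident pair $x=y$ changes no supertrace.
Therefore $\vev{\,\cdot\,}_\chi\in\Sol_{N|M}$.

\subsection*{Completeness}

We first compute $\dim\cA_{N|M}$.
Put $T=S_1\cdots S_{2d+2}$.
Since $\det T=1$, the ideal of (\ref{stokes}) is generated by $T_{12}$, $T_{21}$ and $T_{11}-1$.
Their leading terms are
\begin{equation}
 \sum_{j\ \rm odd}s_j\,,\qquad\sum_{j\ \rm even}s_j\,,\qquad
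 \omega(s)=\sum_{\substack{i<j\\ i\ {\rm odd},\ j\ {\rm even}}}s_is_j\,.
 \label{leading}
\end{equation}
The first two generators eliminate one variable of each charge.
The form $\omega$ remains nonzero, as one sees at $s=(1,1,-1,-1,0,\dots,0)$.
The associated graded ring of $\cA$ is therefore the polynomial ring in $d$ variables of each charge, divided by $\omega$.
With $h_{-1}=0$ we obtain
\begin{equation}
 \dim\cA_{N|M}=\sum_{k=0}^M\big(h_{N-k}h_{M-k}-h_{N-k-1}h_{M-k-1}\big)=h_Nh_M\,.
\end{equation}
By Theorem~\ref{thm:count} it remains to prove injectivity.
We use a variant of the ideal argument of~\cite{Eynard}.

\begin{lemma}\label{lem:free}
The linear forms $g\mapsto\int_{\ell_j}g\,e^{-W}dx$ on $\C[x]$, with $j$ odd, are linearly independent over $\C[x]$.
The same holds for even $j$ with the weight $e^W$.
\end{lemma}

\begin{proof}
Consider the $\C[x]$-module of tuples $(g_j)$ such that $\sum_j\int_{\ell_j}g_j\,g\,e^{-W}dx=0$ for all $g$.
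Replacing $g$ by $xg'$ and integrating by parts, we see that it is stable under $x\partial_x$.
If it is nonzero, it thus contains $(\eta_jx^k)$ for some $k$ and some constants $\eta_j$, not all zero.
By dominated convergence of Taylor series we may take $g=x^l\exp(W-w_{d+1}x^{d+1})$.
This gives $\sum_j\eta_je^{\ii(k+l+1)\varphi_j}=0$ for all $l\ge0$.
The numbers $e^{\ii\varphi_j}$ are distinct, so all $\eta_j$ vanish, a contradiction.
\end{proof}

Let $\chi\ne0$, and let $(N'|M')$ be the largest size for which some $\chi(s^\alpha)\neq0$.
By~\cite{Stembridge}, $\Lambda_{N'|M'}$ consists of the polynomials which are symmetric in $x$ and in $y$, and which become independent of $z$ on setting $x_1=y_1=z$.
It therefore contains $Rg$ for every separately symmetric $g$.
Such observables vanish on all smaller configurations.
In particular,
\begin{equation}
 \vev{R^2g}_\chi=\frac1{(2\pi\ii)^{N'+M'}}\sum_{\alpha}\frac{\chi(s^\alpha)}{\prod_j\alpha_j!}
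 \int_{\prod_j\ell_j^{\alpha_j}}g\,\Delta(x)^2\Delta(y)^2e^{-\Str W}d^{N'}\!x\,d^{M'}\!y\,,
 \label{top}
\end{equation}
where $\alpha$ runs over the size $(N'|M')$.

Suppose that this vanishes for all $g$.
After symmetrizing the assignment of variables to rays, it vanishes for all polynomials $g$, symmetric or not.
By Lemma~\ref{lem:free}, the products of ray integrals are linearly independent over $\C[x,y]$.
Hence all the coefficients $\chi(s^\alpha)$ in (\ref{top}) vanish, a contradiction.
This proves Theorem~\ref{thm:integral}. \qed

\subsection*{Product contours and external source}

Let $\gamma_+=\sum_{j\ \rm odd}\eta_j\ell_j$ and $\gamma_-=\sum_{j\ \rm even}\eta_j\ell_j$ be nonzero contours without boundary at the origin.
This means that the coefficients of each sum to zero.
Up to sign, $\omega(\eta)$ is their intersection number.

\begin{corollary}\label{cor:source}
Let $N\ge M\ge1$.
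There is a solution in $\Sol_{N|M}$ with
\begin{equation}
 \vev{Rg}=\int_{\gamma_+^N\times\gamma_-^M}Rg\,\rho\;d^Nx\,d^My
 \label{product}
\end{equation}
for all separately symmetric polynomials $g$ if and only if $\gamma_+$ and $\gamma_-$ have intersection number zero.
It is then unique up to $\Sol_{N-1|M-1}$.
\end{corollary}

\begin{proof}
The integrand contains only one Cauchy determinant, so the integral converges absolutely by the bound preceding (\ref{apriori}).
By Theorem~\ref{thm:integral} and the argument after (\ref{top}), we need a form $\chi$ with $\chi(s^\alpha)=(2\pi\ii)^{N+M}N!M!\,\eta^\alpha$ for all $\alpha$ of size $(N|M)$.
The linear relations among these monomials are generated by (\ref{leading}).
Such a form therefore exists exactly when $\omega(\eta)=0$.
Uniqueness follows because the elements $Rg$ form the kernel of $\Lambda_{N|M}\to\Lambda_{N-1|M-1}$.
\end{proof}

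The external source of~\cite{Kimura}, with eigenvalues $a_i$ and $b_j$, enters through the supergroup Itzykson--Zuber kernel.
Up to a factor depending only on the source, this kernel is $Rg$ with
\begin{equation}
 g=\frac{\det(e^{a_ix_j})\,\det(e^{-b_iy_j})}{\Delta(a)\Delta(x)\Delta(b)\Delta(y)}\,.
\end{equation}
Thus the determinantal partition function of~\cite{Kimura}, evaluated on $\gamma_\pm$, is the generating function of the integrals (\ref{product}).
It comes from a solution of the loop equations exactly when the intersection number vanishes.

\subsection*{Toda equation and isomonodromy}

We finally identify the series $\tau_n=\tau_n(1)\in\cA$.
All estimates above are locally uniform in $w_1,\dots,w_d$, so $\partial_{w_k}\tau_n(f)=-\tau_n(p_kf)$ for $k\le d$.

\begin{theorem}\label{thm:toda}
The series $\tau_n$ satisfy the Toda equation
\begin{equation}
 \tau_{n+1}\tau_{n-1}=\tau_n\,\partial_{w_1}^2\tau_n-(\partial_{w_1}\tau_n)^2\,.
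\end{equation}
Consider the system $\Psi'=A(z)\Psi$ with polynomial $A$, formal solution $(1+O(1/z))e^{-W\sigma_3/2}$ and Stokes matrices $S_j$.
To all orders in $s$, the series $\tau_0$ is its Jimbo--Miwa--Ueno $\tau$-function~\cite{JMU} in the times $w_1,\dots,w_d$.
\end{theorem}

\begin{proof}
The coefficient of $z^{-2}$ in $\tau^2\det Y=\tau^2$ gives
$[1]_{n+1}[1]_{n-1}=[1]_n[p_1^2]_n-[p_1]_n^2$.
This identity is polynomial in $t$.
Setting $t=0$ and letting $\varepsilon\to0$, we obtain the Toda equation.

For $n=0$ no auxiliary circle is needed, and we set $u=0$.
Let $A_j$ be the residue of $A$ at $z_j$.
By (\ref{local}) and Liouville's theorem, for $|z|\ge1$,
\begin{equation}
 (\varepsilon\partial_\varepsilon\Psi)\Psi^{-1}=-\sum_j\frac{z_jA_j}{z-z_j}
 =-\frac1{2\pi\ii}\oint_{|z'|=1/2}\frac{z'A(z')}{z-z'}\,dz'\,.
\end{equation}
This is holomorphic at infinity, and it is $O^*(\varepsilon)/|z|$ by (\ref{Aest}).
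Hence $\Psi$ converges for $|z|\ge1$, together with its expansion at infinity, and $E$ converges in the unit disc.
The limit of $\Psi$ is an entire matrix times $C(z)$, with the stated behavior at infinity.
It therefore solves a polynomial system with Stokes matrices $S_j$.

By (\ref{ratio}), the entry $(Y^{-1}Y')_{11}$ has the expansion $\sum_kz^{-k-1}\tau_0(p_k)/\tau_0$.
Since $Y^{-1}Y'$ is traceless,
\begin{equation}
 d\log\tau_0=-\operatorname*{Res}_{z=\infty}\Tr\Big(Y^{-1}Y'\;d\big(-\tfrac12W\sigma_3\big)\Big)\,dz\,,
\end{equation}
where $d$ acts on the times.
This is the defining equation of~\cite{JMU}.
\end{proof}

For a cubic potential this is the linear system of the second Painlev\'e equation, with zero exponent of formal monodromy.
The solutions of the $\U(M|M)$ model are thus given by the Taylor coefficients of its $\tau$-function in the Stokes multipliers, up to order $2M$.

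\section{Discussion}

We have shown that the supermatrix loop equations have exactly $h_Nh_M$ independent solutions, for every polynomial potential of degree at least two and every $\beta>0$.
For $\U(N|M)$ we have represented all of them by eigenvalue integrals.

This answers, at the level of the loop equations, the question whether $\U(n+k|k)$ differs from $\U(n)$.
The solution spaces are nested,
\begin{equation}
 \Sol_{n|0}\subset\Sol_{n+1|1}\subset\Sol_{n+2|2}\subset\cdots\,,
\end{equation}
and every inclusion is strict when $\deg W\ge3$.
The new solutions are detected by the observables $R^2g$, in agreement with the mechanism proposed in~\cite{Vafa}.
For a Gaussian potential, however, all these spaces coincide, and $\vev{R^2}=0$ whenever $k\ge1$.
The factorized Gaussian integral for $\vev{R^2}$ is nonzero, but its contours have intersection number $\pm1$.
By Corollary~\ref{cor:source} it does not come from a solution.

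Several problems remain.
Our explicit contours are restricted to $\beta=2$.
For $\OSp(N|2M)$ and other rational $\beta$ we have the count and the Borel sums, but no analog of the Stokes relation (\ref{stokes}).
The summability in Theorem~\ref{thm:borel} holds at fixed filling fractions, and we have not studied its uniformity in the 't~Hooft limit.
It would also be natural to treat rational $W'$ and chains of supermatrices, whose ordinary counterparts are considered in~\cite{Eynard}.

\end{document}
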